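# When Is Peak Equalization Optimal in Minimax Persistent Monitoring of Scalar Targets?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile agent periodically observes a network of scalar linear Gaussian targets so as to minimize the largest weighted estimation variance. When targets are visited several times per cycle, it has been proposed to choose the dwell-times so that the weighted variance is the same at every arrival. We determine the visiting sequences on which this rule is always optimal: they are exactly the repetitions of non-crossing sequences. On every other sequence, the rule can lose an arbitrarily large factor, even with only one unstable target. Next, for linear weights and no unstable targets, we prove that the loss on a sequence with at most $n$ visits per target is at most $(n/4)^{1/3}+3$. For even $n$, this is sharp up to the additive constant. Finally, we let the visiting sequence be optimized too. With linear weights, the loss is then bounded by an absolute constant if no target is unstable, but otherwise it can grow linearly with the number of targets.

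## I. Introduction

In persistent monitoring, a mobile sensor travels among targets whose states evolve randomly, as in wildfire surveillance or infrastructure inspection. A periodic policy consists of a *visiting sequence* and a *dwelling sequence*, which specifies how long each visit lasts. The dwell-times are coupled, since time spent at one target delays the return to all the others.

Several versions of this problem have been studied. Without travel times, it becomes the Kalman filter scheduling problem of [3]. Without dwell-times, it becomes a problem of minimizing revisit times [4], [5]. For uncertainties that vary linearly in time, steady-state dwell-times on sequences with revisits are obtained in [6].

The closest work is that of Pinto, Welikala, Andersson, Hendrickx and Cassandras [1], which extends [2] and minimizes the largest weighted error covariance. When each target is visited once per cycle, they obtain the optimal dwell-times for a given period by equalizing the peak uncertainties of the targets. For scalar targets, they also show that the resulting cost is unimodal in the period. For sequences with revisits, they propose to equalize the peaks of *all visits*, and they leave the optimality of this scheme open [1, Sec. V].

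The rule has an analogue in economic lot scheduling, where the zero-switch rule starts production exactly when the stock runs out [7], [8]. That rule is not always optimal for average inventory costs [9], but the dynamics and the objective there differ from ours.

In this paper we ask *which visiting sequences make equalization optimal, and how much it loses on the others.* We answer for one agent and scalar targets. The deciding property is the order in which the visits interleave. The table gives the worst-case ratio between the best equalized cost and the optimal cost, for $M$ targets with linear weights. Random walks do not count as unstable.

| Visiting sequence | No unstable target | Arbitrary scalar targets |
|---|---|---|
| A repetition of a non-crossing sequence | $1$ | $1$ |
| Any other fixed sequence | $>1$ | $\infty$ |
| Worst one with at most $n$ visits per target, $n$ even | between $(n/4)^{1/3}$ and $(n/4)^{1/3}+3$ | $\infty$ |
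| Optimized separately for each of the two costs | $\le 60$ | $\ge (M-2)/120$ for $M=10,14,18,\dots$ |

On non-crossing sequences, we also extend the uniqueness, optimality and unimodality results that [1] gives for single visits.

Section II formulates the problem, and Section III describes equalized policies. Sections IV and V prove the two directions of the characterization. Section VI treats networks without unstable targets, and Section VII lets the visiting sequence vary. Section VIII concludes.

## II. Problem Formulation

There are $M\ge2$ targets. The travel times $d_{ij}=d_{ji}>0$ satisfy the triangle inequality, as shortest-path times in a connected graph do. Each target has a scalar state, estimated by a Kalman–Bucy filter whose error variance satisfies
$$\dot\Omega_i=f_i(\Omega_i)-\eta_i(t)G_i\Omega_i^2,\qquad f_i(P)=2A_iP+Q_i .\tag{1}$$
Here $Q_i,G_i>0$, and $\eta_i(t)$ is $1$ while the agent dwells at $i$ and $0$ otherwise. A target is *unstable* if $A_i>0$ and is a *random walk* if $A_i=0$.

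A visiting sequence $\Xi=[y_1,\dots,y_N]$ is a cyclic list that contains every target and in which consecutive entries differ. A dwelling sequence is a vector $\mathcal T=[t_1,\dots,t_N]\ge0$. We write $D$ for the travel time of one cycle, $T=D+\sum_kt_k$ for the period, and $t_{\mathrm{on},i}=\sum_{k:y_k=i}t_k$. Target $i$ is *active* if $t_{\mathrm{on},i}>0$. Its variance then converges to a unique periodic solution of (1) [1, Prop. 1], and we always work with this solution. The cost is
$$J(\Xi,\mathcal T)=\max_i\ \limsup_{t\to\infty}g_i(\Omega_i(t)),$$
where each weight $g_i$ is an increasing bijection of $[0,\infty)$. The weights are *linear* if $g_i(P)=\alpha_iP$.

**Definition 1.** A policy is *$\rho$-equalized* if $g_i(\Omega_i)=\rho$ at every arrival at every active target $i$, and $\limsup_{t\to\infty} g_i(\Omega_i)\le\rho$ for every inactive target.

Let $J^*(\Xi)$ be the infimum of the cost over all dwelling sequences, and $J_{\rm eq}(\Xi)$ the infimum over the equalized ones. The period is free in both. A lower bound on $J_{\rm eq}$ thus applies to every algorithm that equalizes all peaks.

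**Definition 2.** A sequence is *non-crossing* if there are no $k_1<k_2<k_3<k_4$ with $y_{k_1}=y_{k_3}\ne y_{k_2}=y_{k_4}$. A *repetition* of a sequence consists of $m\ge1$ consecutive copies of it.

In other words, the visits of a non-crossing sequence, grouped by target, form a non-crossing partition [10]. Examples include single-visit tours, back-and-forth sweeps of a path, and depth-first traversals of a tree.

## III. Properties of an Equalized Policy

### A. The Dwell-Time Required by a Gap

The *gap* of visit $k$ runs from the end of that visit to the next arrival at $y_k$. Its length $s_k=s_k(\mathcal T)$ is its travel time $c_k>0$ plus the dwell-times of the visits inside it.

Let $\Omega_i^\infty=Q_i/(2|A_i|)$ if $A_i<0$, and $\Omega_i^\infty=\infty$ otherwise. This is the limiting variance of an inactive target. The function
$$\mu_i(P)=\frac{f_i(P)}{G_iP^2}$$
decreases strictly from $\infty$ to $0$ on $(0,\Omega_i^\infty)$. Define $\Omega_i^{ss}$ by $\mu_i(\Omega_i^{ss})=1$. By comparison with $\eta_i\equiv1$ and $\eta_i\equiv0$, the variance of an active target lies in $(\Omega_i^{ss},\Omega_i^\infty)$. It therefore falls during visits and rises during gaps. Also,
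$$\frac{d}{dt}\frac1{\Omega_i}=G_i\big(\eta_i-\mu_i(\Omega_i)\big),\tag{2}$$
so the time average of $\mu_i(\Omega_i)$ is $t_{\mathrm{on},i}/T$.

Every policy costs more than $\rho_0=\max_ig_i(\Omega_i^{ss})$. Fix a level $\rho>\rho_0$ and put $p_i=g_i^{-1}(\rho)$. If $p_i\ge\Omega_i^\infty$, set $\theta_i\equiv0$. Otherwise, let $z_i$ solve $z_i'=-f_i(z_i)$ with $z_i(0)=p_i$, and set
$$\theta_i(s)=\int_{z_i(s)}^{p_i}\frac{dP}{G_iP^2-f_i(P)}=\int_0^s\frac{\mu_i(z_i(u))}{1-\mu_i(z_i(u))}\,du .\tag{3}$$
The integral diverges as $z_i(s)$ reaches $\Omega_i^{ss}$, and we put $\theta_i(s)=\infty$ from that point on. We also put $\theta_i(s)=0$ for $s<0$.

Thus $\theta_i(s)$ is the dwell-time that, starting from variance $p_i$ and followed by a gap of length $s$, brings the variance back to $p_i$. The following properties are immediate from (3):

- As a map into $[0,\infty]$, $\theta_i$ is jointly continuous in $s$ and $\rho$. It tends to $0$ as $\rho\to\infty$.
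- It is nondecreasing and convex in $s$, and strictly convex where $0<\theta_i<\infty$.
- For $s\ge0$,
$$\theta_i(s)\ge\mu_i(p_i)\,s.\tag{4}$$

### B. Conditions for Attaining a Level

Define $\Phi(\mathcal T)_k=\theta_{y_k}(s_k(\mathcal T))$.

**Lemma 1.** *A dwelling sequence is $\rho$-equalized if and only if it is a fixed point of $\Phi$. A fixed point exists if the iterates of $\Phi$ starting from $0$ are bounded. In particular, one exists if $\Phi(\mathcal T)\le\mathcal T$ for some $\mathcal T$.*

*Proof.* If $p_i\ge\Omega_i^\infty$, Definition 1 holds for target $i$ exactly when it is inactive. If $p_i<\Omega_i^\infty$, it holds exactly when each visit to $i$, followed by its gap, leads from $p_i$ back to $p_i$. In both cases, the condition is $t_k=\theta_i(s_k)$ for all visits to $i$.

Since $\Phi$ is monotone and continuous, its iterates from $0$ increase, and they converge to a fixed point if they are bounded. Any $\mathcal T$ with $\Phi(\mathcal T)\le\mathcal T$ bounds them. ∎

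An equalized policy pays for each gap at the visit just before it. A general policy may pay earlier, but the next lemma shows that it cannot pay less in total.

**Lemma 2.** *If $J(\Xi,\mathcal T)\le\rho$, then*
$$t_{\mathrm{on},i}\ \ge\sum_{k:y_k=i}\theta_i(s_k)\qquad\text{for all }i.\tag{5}$$
*If, moreover, equality holds for all $i$, then $\mathcal T$ is $\rho$-equalized.*

*Proof.* If $\theta_i\equiv0$, the inequality is trivial, and equality means that $i$ is inactive. Otherwise $i$ is active. Let $\psi$ be a primitive of $1/(G_iP^2-f_i(P))$ on $(\Omega_i^{ss},\Omega_i^\infty)$. Then $\psi(\Omega_i)$ has derivative $-1$ during visits and $\mu_i/(1-\mu_i)$ during gaps. By periodicity, $t_{\mathrm{on},i}$ is the integral of $\mu_i(\Omega_i)/(1-\mu_i(\Omega_i))$ over all gaps of $i$.

At time $u$ before the end of a gap, $\Omega_i\le z_i(u)$. This inequality is strict unless the gap ends at variance $p_i$. Since $\mu_i$ is strictly decreasing, comparison with (3) proves both claims. ∎

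Our examples use the function $W_i(s)=Q_i\int_0^se^{2A_iu}du$, which satisfies $W_i(s+u)\ge e^{2A_iu}W_i(s)$ for $s,u\ge0$.

**Lemma 3.** *If the longest gap of target $i$ has length $s$, its peak variance is at least $W_i(s)$. If all its dwell-times are positive, the peak tends to $W_i(s)$ as $G_i\to\infty$.*

*Proof.* A gap of length $s$ maps $P$ to $e^{2A_is}P+W_i(s)$. A visit of length $t>0$ ends below $(A_i+\sigma\coth\sigma t)/G_i$, where $\sigma^2=A_i^2+Q_iG_i$, since this is the solution of (1) started from $+\infty$. That bound tends to $0$ as $G_i\to\infty$. ∎

## IV. Optimal Dwelling Sequence on a Non-Crossing Visiting Sequence

Let $\Xi$ be non-crossing. The *span* of a target is the part of $[y_1,\dots,y_N]$ from its first visit to its last, and $\ell_i$ denotes the duration of the span of $i$. Two spans are either disjoint, or one lies inside a single gap of the other target. Target $i$ has one *outer* gap, of length $T-\ell_i$, and a set $I_i$ of *inner* gaps.

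For an inner gap $k$, let $C_k$ be the set of targets whose spans are maximal among those inside that gap. Let $\delta_k>0$ be the travel time in the gap outside these spans. Define $C_0$ and $\delta_0>0$ in the same way for the whole cycle. Then
$$s_k=\delta_k+\sum_{j\in C_k}\ell_j,\qquad T=\delta_0+\sum_{j\in C_0}\ell_j,$$
and (5) becomes
$$\ell_i-\theta_i(T-\ell_i)\ \ge\ \sum_{k\in I_i}\big(s_k+\theta_i(s_k)\big).\tag{6}$$

The right side involves only spans nested inside that of $i$, so we can solve (6) with equality from the inside out. Given $\rho$ and $T$, define $\lambda_i\in[0,\infty]$ recursively by
$$\lambda_i-\theta_i(T-\lambda_i)=\sum_{k\in I_i}\big(\hat s_k+\theta_i(\hat s_k)\big),\qquad \hat s_k=\delta_k+\sum_{j\in C_k}\lambda_j .\tag{7}$$
The left side is continuous, strictly increasing where finite, nonpositive at $0$, and unbounded above. Hence $\lambda_i$ is well defined, with $\lambda_i=\infty$ when the right side is infinite, and it depends continuously on $\rho$. Put
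$$F(\rho,T)=\delta_0+\sum_{j\in C_0}\lambda_j-T .$$

**Proposition 1.** *Let $\Xi$ be non-crossing, with arbitrary scalar targets and weights, and let $T>D$.*

*(a) There is exactly one equalized dwelling sequence of period $T$. It is the unique minimizer of the cost among dwelling sequences of period $T$.*

*(b) Its cost $\rho(T)$ is the only root of $F(\cdot,T)$. The function $F(\cdot,T)$ is positive below this root and negative above it.*

*(c) If $D<T_1<T_2<T_3$, then $\rho(T_2)<\max\{\rho(T_1),\rho(T_3)\}$.*

*Proof.* We first show that a root exists. As $\rho\to\infty$, each $\lambda_i$ tends to the travel time in the span of $i$, so $F\to D-T<0$. On the other hand, $F\le0$ implies $T-\lambda_i\ge\delta_0$ for all $i$, and then $\theta_i(\delta_0)<\infty$ by (7). For a target attaining $\rho_0$, this fails when $\rho$ is close to $\rho_0$. Thus $F>0$ near $\rho_0$, and continuity gives a root.

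Next, suppose that $\mathcal T$ has period $T$ and satisfies (5) at a level $\rho$. Induction from the innermost spans, using (6) and (7), gives $\ell_i\ge\lambda_i$ for all $i$. Therefore
$$F(\rho,T)\le0 .\tag{8}$$
A strict inequality in (5) for some $i$ gives $\ell_i>\lambda_i$. This strict inequality passes to every enclosing span, so (8) is then strict too.

Now let $\rho$ be any root. Put $\hat s_k=T-\lambda_i$ for the outer gap of each $i$, and set $t_k=\theta_{y_k}(\hat s_k)$ for all $k$. By induction, the spans have durations $\lambda_i$. The period is then $T$ and the gaps have lengths $\hat s_k$. By Lemma 1, this policy is $\rho$-equalized. Its cost is exactly $\rho$, because $T>D$ forces some target to be active.

Consider any policy of period $T$ and cost at most $\rho$. Since (8) is an equality, this policy has equality in (5) and $\ell_i=\lambda_i$ for all $i$. By Lemmas 2 and 1, it is the policy just constructed. That policy is thus the unique minimizer, and the root is unique because it equals the minimum cost. Conversely, every equalized policy of period $T$ satisfies (7), so its level is this root. This proves (a) and (b).

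For (c), let $\rho=\max\{\rho(T_1),\rho(T_3)\}$. The minimizers for $T_1$ and $T_3$ both satisfy (5) at level $\rho$. By convexity, so does their convex combination of period $T_2$. Hence $\rho(T_2)\le\rho$ by (8).

Suppose that $\rho(T_2)=\rho$. Then the combination has equality in (5), and some target $i$ has $\theta_i\not\equiv0$. By strict convexity, the two minimizers give $i$ the same gap lengths, and both have equality in (5) for $i$. Both periods then equal $\sum_{k:y_k=i}(s_k+\theta_i(s_k))$, a contradiction. ∎

**Remark 1.** Proposition 1 yields a gradient-free algorithm. Evaluating $F$ amounts to solving the $M$ monotone scalar equations (7). Bisection finds $\rho(T)$ by (b). By (c), golden ratio search then finds the globally optimal period in any compact interval of periods larger than $D$.

**Lemma 4.** *If $\Xi$ is a repetition of a non-crossing sequence, then $J_{\rm eq}(\Xi)=J^*(\Xi)$.*

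*Proof.* Let $\Xi$ consist of $m$ copies of the non-crossing sequence $\Xi_0$, and let $\mathcal T$ have finite cost $\rho$ and period $mT$. If $\mathcal T=0$, it is already equalized.

Otherwise, average the $m$ cyclic shifts of $\mathcal T$ by whole copies. The conditions (5) are convex and invariant under these shifts. The average therefore defines a dwelling sequence on $\Xi_0$ that has period $T$ and satisfies (5). By (8), $\rho(T)\le\rho$. Repeating the equalized policy of Proposition 1 gives an equalized policy on $\Xi$ of cost at most $\rho$. ∎

## V. Equalization on All Other Visiting Sequences

We now show that Lemma 4 covers every sequence on which equalization is always optimal. The *content* of a gap is the multiset of targets visited inside it. It is never empty.

**Lemma 5.** *Suppose that whenever two gaps of the same target contain a common target, they have the same content. Then $\Xi$ is a repetition of a non-crossing sequence.*

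*Proof.* For $i\ne j$, let $m(i,j)$ be the number of gaps of $i$ that contain $j$. This is the number of runs of $j$ in the cyclic sequence obtained by deleting all targets except $i$ and $j$. Hence $m(i,j)=m(j,i)$.

Take distinct $i,j,l$. If some gap of $i$ contains both $j$ and $l$, then by hypothesis they occur in the same gaps of $i$, so $m(i,j)=m(i,l)$. Otherwise, every passage between $j$ and $l$ goes through $i$. Then some gap of $j$ contains $i$ and $l$, and some gap of $l$ contains $i$ and $j$. The first case, applied twice, gives $m(j,i)=m(j,l)=m(l,i)$. Thus $m(i,j)$ has the same value $m$ for all pairs.

Fix $i$ and sort its gaps into $p$ types according to their content. Different types have no target in common, and each type occurs $m$ times. If $j$ and $l$ belong to two different types, then $m(j,l)=m$ forces these two types to alternate around the cycle. Consequently, any $p$ consecutive gaps of $i$ include each type exactly once.

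Together with $p$ visits to $i$, these gaps occupy $N/m$ positions. Since $i$ was arbitrary, $y_{k+N/m}=y_k$ for all $k$. So $\Xi$ consists of $m$ copies of a sequence in which each $j$ lies in only one gap of each $i$. Such a sequence is non-crossing. ∎

The following is our main result.

**Proposition 2.** *For a visiting sequence $\Xi$, the following are equivalent. In (ii)–(iv), the travel times range over all metrics.*

*(i) $\Xi$ is a repetition of a non-crossing sequence.*

*(ii) $J_{\rm eq}(\Xi)=J^*(\Xi)$ for all scalar targets and all weights.*

*(iii) $J_{\rm eq}(\Xi)=J^*(\Xi)$ for all random-walk targets with linear weights.*

*(iv) $J_{\rm eq}(\Xi)/J^*(\Xi)$ is bounded over all instances with linear weights and at most one unstable target.*

*Proof.* By Lemma 4, (i) implies (ii), which implies (iii) and (iv). Suppose that (i) fails. By Lemma 5, some target $a$ has two gaps with different contents that both contain a target $b$.

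*Travel times.* Choose rationally independent numbers $\xi_i>0$ with $\xi_b>N\max_{i\ne b}\xi_i$. Let $d_{ij}=(\xi_i+\xi_j)/2$, which is a metric. The travel time of a gap of $i$ is $\xi_i$ plus the sum of $\xi$ over its content.

Let $L$ be the largest travel time of a gap of $a$. A gap attaining $L$ contains a visit to $b$, say visit $k$. By rational independence, some other gap of $a$ that contains $b$ has travel time $L'<L$.

*A reference policy.* Dwell for $L-L'$ at one visit to $b$ in this shorter gap, and for zero time at the other visits to $b$. Dwell for $\epsilon\in(0,1]$ at all remaining visits. The gaps of $a$ then last at most $L+N\epsilon$.

*Targets.* Give every target other than $a$ the parameters $A_i=0$ and $Q_i=G_i=1$. Under the reference policy, the variance of $b$ is at most $\coth(L-L')+T$. It is thus bounded by a constant $P_b$ independent of $\epsilon$. For target $a$, let $Q_a=1$ and fix $A_a\ge0$.

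Take $\alpha_a=1/W_a(L)$ and $\alpha_b=1/P_b$. Make the other weights so small that those targets contribute at most $1$ to the reference cost. By Lemma 3, taking $\epsilon$ small and then $G_a$ large gives $J^*(\Xi)\le1+o(1)$.

*Equalized policies.* In a $\rho$-equalized policy, Lemma 1 and (4) give
$$t_k\ge\mu_b(\rho P_b)\,s_k\ge c/\rho^2,\qquad c=\xi_b/P_b^2 .$$
Target $a$ therefore has a gap of length at least $L+c/\rho^2$. By Lemma 3,
$$\rho\ge \frac{W_a(L+c/\rho^2)}{W_a(L)} .$$
The constants $c$ and $L$ do not depend on $\epsilon$, $G_a$ or $A_a$.

For $A_a=0$, we get $\rho^2(\rho-1)\ge c/L$. This keeps $\rho$ bounded away from $1$, so (iii) fails. For $A_a>0$, we get $\rho^2\log\rho\ge2A_ac$. Letting $A_a\to\infty$ shows that (iv) fails. ∎

**Remark 2.** Condition (i) already fails for $[1,2,1,2,3]$. Inserting one extra visit into a single-visit tour, as in the Type II cycle modification of [1], gives a non-crossing sequence. The Type III modification replaces a visit $j$ by $j,i,j$. Applied to a single-visit tour of at least three targets, it always violates (i).

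## VI. Networks Without Unstable Targets

The unbounded ratio above comes from the exponential growth of one variance. Without such growth, the number of revisits controls the loss.

**Proposition 3.** *Suppose that all $A_i\le0$, the weights are linear, and $\Xi$ visits each target at most $n$ times. Then*
$$J_{\rm eq}(\Xi)\le\big((n/4)^{1/3}+3\big)\,J^*(\Xi).$$
*For even $n$, the factor cannot be replaced by a number smaller than $(n/4)^{1/3}$, even for three random walks.*

*Proof.* Take a reference policy of finite cost and period $T$. By rescaling the variances, assume that $g_i(P)=P$ and that its cost is $1$. Let $\nu_i$ be the fraction of time it spends at $i$, and let $\nu_{-i}=\sum_{j\ne i}\nu_j$. Put $h=(n/4)^{1/3}$ and $\rho=h+3$. By Lemma 1, it suffices to show that $\Phi$ maps the bounded set
$$\mathcal K=\{\mathcal T\ge0:\ t_{\mathrm{on},i}\le\nu_iD/h^2\text{ for all }i\}$$
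into itself.

Fix a target with $\theta_i\not\equiv0$, and let $r=1/f_i(1)>0$. Since $f_i$ is nonincreasing, the reference variance rises at rate at least $1/r$ during gaps. These gaps therefore last at most $r$. Hence $c_k\le r$ for each gap of $i$, and $D+\nu_{-i}T\le nr$. Using $\nu_{-i}+D/T\le1$, we obtain
$$\nu_{-i}D\le\frac T4\Big(\nu_{-i}+\frac DT\Big)^2\le\frac{nr}4=h^3r .\tag{9}$$

By (2), $\mu_i(1)\le\nu_i$, so $\mu_i(P)\le\nu_i/P^2$ for $P\ge1$. For $0\le u\le(h+1)r$, we have $z_i(u)\ge\rho-u/r\ge2$. The last integrand in (3) is then at most
$$\frac{\nu_i}{z_i(u)^2-1}\le\frac{\nu_i}{(h+2-u/r)^2}.$$
Integrating over $[0,c]$ and over $[c,c+w]$ gives
$$\theta_i(c+w)\le\nu_i\Big(\frac c{(h+1)^2}+\frac w{h+1}\Big)\quad\text{for }0\le c\le r,\ 0\le w\le hr.\tag{10}$$

Let $\mathcal T\in\mathcal K$. The dwell-times inside the gaps of $i$ add up to at most $\nu_{-i}D/h^2$, which is at most $hr$ by (9). So (10) applies to every gap of $i$. The travel times of these gaps add up to $D$, and therefore
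$$\sum_{k:y_k=i}\Phi(\mathcal T)_k\le\nu_iD\Big(\frac1{(h+1)^2}+\frac1{h^2(h+1)}\Big)\le\frac{\nu_iD}{h^2}.$$
This proves the upper bound.

For the lower bound, let $n=2m$, and let $\Xi$ consist of $m$ copies of $[1,2]$ followed by $m$ copies of $[1,3]$. Take $d_{12}=\epsilon$ and $d_{13}=d_{23}=1/2$. The targets are random walks with $Q_1=1$, $Q_2=\gamma$, $G_2=2\gamma$ and $\alpha_1=\alpha_2=1$.

Consider the policy that dwells for time $1$ at each visit to target 2 and for time $\epsilon$ elsewhere. By Lemma 3, the peak of target 1 is close to $1$ when $\epsilon$ is small and $G_1$ is large. By (2), the derivative of $1/\Omega_2$ is at most $2\gamma$ in absolute value, and the mean of $1/\Omega_2^2$ is $2m/T$. Since $T\to2m$ as $\epsilon\to0$, the peak of target 2 is also close to $1$ for small $\epsilon$ and $\gamma$. With $\alpha_3$ small, we get $J^*(\Xi)\le1+o(1)$.

In a $\rho$-equalized policy, the last visit to target 2 is followed by a gap of length at least $m$. By (4), this visit lasts at least $m/(2\rho^2)$. It lies inside a gap of target 1, which lasts at most $\rho$ by Lemma 3. Hence $\rho^3\ge m/2=n/4$. ∎

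## VII. Extension to Optimized Visiting Sequences

A planner who equalizes peaks may also choose a visiting sequence that suits this rule. We therefore compare $\inf_\Xi J_{\rm eq}(\Xi)$ with $\inf_\Xi J^*(\Xi)$. Without unstable targets, this freedom removes the dependence on the number of revisits.

**Proposition 4.** *If all $A_i\le0$ and the weights are linear, then $\inf_\Xi J_{\rm eq}(\Xi)\le60\,\inf_\Xi J^*(\Xi)$ on every network.*

The proof, given in Appendix A, rearranges a policy so that each gap is preceded by one sufficiently long visit. Doing so may lengthen the gaps, which unstable targets cannot tolerate. The next result, proved in Appendix B, shows that no other choice of sequence avoids this difficulty.

**Proposition 5.** *For every $n\ge2$, there is a network of $4n+2$ unstable scalar targets with linear weights on which $\inf_\Xi J_{\rm eq}(\Xi)\ge\frac n{30}\inf_\Xi J^*(\Xi)$.*

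## VIII. Conclusion

For one agent and scalar targets, equalizing all peaks is optimal for every choice of parameters exactly on repetitions of non-crossing sequences. On these sequences, a recursion over nested spans computes optimal dwell-times. On the others, the size of the worst-case loss depends on whether unstable targets are allowed. The upper bounds also apply agent by agent to teams that do not share targets.

Our results concern the equalized policies themselves, and we make no claim about the convergence of the multi-visit update law of [1]. Vector-valued targets and the best constant in Proposition 4 remain open.

## Appendix

### A. Proof of Proposition 4

We use the following case of the rounding theorem of Lenstra, Shmoys and Tardos [11]. Suppose that jobs of size at most $R$ are split among machines so that no machine receives more than $R$. Then each job can be assigned entirely to a machine that received a positive part of it, so that no machine receives more than $2R$. We also use periods that are powers of two, as in [4], [12].

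Take a policy of finite cost, normalized so that $g_i(P)=P$ and the cost is $1$. Set $\rho=60$ and $S=\{i:\Omega_i^\infty>60\}$. Targets outside $S$ have $\theta_i\equiv0$, so we may assume that $S$ is nonempty. Repeat the cycle until $T\ge6/Q_i$ for all $i\in S$. We can then choose $R_i\in[1.5/Q_i,\,2/Q_i]$ such that $T/R_i$ is an integer.

*Dwell-time in a window.* We claim that for $i\in S$, every window of length $R_i$ contains a dwell-time of at least $w_i=1/(4G_i)$ at $i$. Suppose that some window contains less. Let $Z$ be $1/\Omega_i$ minus $G_i$ times the dwell-time at $i$ since the start of that window. Then $Z>3/4$ throughout the window.

Since $f_i\ge\frac{59}{60}Q_i$ on $[0,1]$, equation (2) gives $\dot Z\le-\frac{59}{60}Q_iZ^2$. At the end of the window, $1/Z\ge\frac{59}{60}\cdot\frac32>\frac43$, a contradiction.

Put $u_i=w_i/R_i$. The claim gives $\sum_{i\in S}u_i\le1$, and the choice of $R_i$ gives $Q_i/G_i\le8u_i$.

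Let $R=\min_{i\in S}R_i$, and divide time into *frames* of length $R$. The agent is always within travel time $R/2$ of a target attaining this minimum. Since all targets are visited, the agent is always within travel time $R$ of every target. We now insert *stops* into its motion.

*Targets with $w_i\le R$.* Divide the period into windows of length $R_i$, and create one job of size $w_i$ for each window. Split this job among the frames in proportion to the time spent at $i$ in the intersection of the frame and the window. By the claim, each frame receives at most $R$ in total.

Round this assignment. For each job, insert a stop of length $w_i$ at a moment in its window and its assigned frame when the agent is at $i$. This adds at most $2R$ to each frame.

*Targets with $w_i>R$.* Choose a power of two $n_i\in[1/u_i,2/u_i)$. Since $\sum_i1/n_i\le1$, there are pairwise disjoint residue classes modulo the numbers $n_i$, which can be chosen greedily in increasing order of $n_i$. In each frame whose index lies in the class of $i$, insert a round trip to $i$ with a stop of length $R$. This adds at most $3R$ to each frame.

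The resulting motion is periodic, and each frame now lasts at most $6R$. Every stop at $i$ has length $\tau_i=\min\{w_i,R\}$. Two consecutive stops at $i$ lie within at most $2R_i/R+2\le4R_i/R$ consecutive frames in the first case, and within $n_i+1\le3/u_i$ in the second. In both cases, the time $s$ between them satisfies
$$s\le24\tau_i/u_i\le24R_i\le48/Q_i .\tag{11}$$

Form a new policy whose visits are the inserted stops, together with one visit of zero length to each target outside $S$, taken where the motion passes it. Travel directly between these visits, and merge consecutive visits to the same target. By the triangle inequality, the gaps still satisfy (11).

For $0\le u\le s$, we have $z_i(u)\ge60-Q_iu\ge12$ and $\mu_i(z_i)\le8u_i/z_i^2\le1/18$. Hence, by (3) and (11),
$$\theta_i(s)\le\int_0^s\frac{9u_i\,du}{(60-Q_iu)^2}\le\frac{9u_is}{60\cdot12}\le\tau_i .$$
The new policy thus satisfies $\Phi(\mathcal T)\le\mathcal T$, and Lemma 1 gives a $60$-equalized policy. ∎

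### B. Proof of Proposition 5

The idea is to impose deadlines that allow only short visits to one target and also force it to have a long gap.

*The network.* The targets are $o$, $b$, $e_1,\dots,e_{3n}$ and $v_1,\dots,v_n$. Travel times are shortest-path distances in the following graph:

- For $j\le n$, the loop $o,b,e_j,v_j,o$ has edges of length $1$.
- For $j>n$, an edge of length $2$ joins $e_j$ to $o$.
- An edge of length $1/n$ joins any two of the $v_j$.

*A reference policy.* One cycle consists of four parts, in this order:

1. The sweep $o,v_1,\dots,v_n,o$.
2. Round trips from $o$ to each of $e_{n+1},\dots,e_{2n}$.
3. The $n$ loops $o,b,e_j,v_j,o$.
4. Round trips from $o$ to each of $e_{2n+1},\dots,e_{3n}$.

Dwell for $1/(4n)$ at each visit to $b$, and for a sufficiently small positive time elsewhere. Then $T<12n+4\le14n$, and all gaps are shorter than the following deadlines:
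$$4+\tfrac1{2n}\ \text{ for }o,\qquad12n+4\ \text{ for each }e_j,\qquad8n+4\ \text{ for each }v_j.\tag{12}$$

*The targets.* For $i\ne b$, let $s$ be its longest reference gap and $r>s$ its deadline. Take $Q_i=1$, and take $A_i>0$ so large that $W_i(r)\ge2nW_i(s)$. Put $\alpha_i=1/(2W_i(s))$. By Lemma 3, for large $G_i$ the weighted reference peak is at most $1$, whereas any policy that misses the deadline costs at least $n$.

For $b$, take $A_b=1/(42n)$, $Q_b=2A_b^2$, $G_b=1$ and $\alpha_b=1/11$. Let $Y=1/\Omega_b$. Since $\mu_b(\Omega_b)<1$, we have $Y<1/(2A_b)$, so (2) gives $\dot Y\ge\eta_b-3A_bY$. The reference policy spends time $1/4$ at $b$ in each period. Hence
$$Y\ge\tfrac14\exp(-3A_bT)\ge\tfrac14\exp(-1)>\tfrac1{11}.$$
The reference cost is therefore at most $1$.

*Policies that meet the deadlines.* Consider any policy whose gaps are shorter than the deadlines (12). Call a gap of $o$ an *excursion*. It is a *$j$-excursion* if it visits $e_j$. It is *main* if it is a $j$-excursion for some $j$, and *extra* otherwise.

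A $j$-excursion requires travel time at least $4$, so it contains less than $1/(2n)$ of dwell-time. By the deadline of $o$, it visits no $e_l$ or $v_l$ with $l\ne j$, and it does not visit $b$ if $j>n$. Every extra excursion lasts at least $2$, and at least $4$ if it visits both $b$ and some $v_j$.

By the deadline of $e_j$, the time between two consecutive $j$-excursions is less than $12n$. So at most $3n-1$ main excursions lie between them. Any $3n$ consecutive main excursions thus include every index exactly once. Hence exactly $3n-1$ main excursions lie between consecutive $j$-excursions, and the extra excursions there last less than $4$ in total. In particular, there is at most one extra excursion there.

Let $j\le n$. The time between consecutive $j$-excursions is at least $12n-4\ge8n+4$, so it includes a visit to $v_j$. Only an extra excursion can make this visit. Thus there is exactly one extra excursion in each such interval, and it does not visit $b$. It follows that $b$ is visited only in $j$-excursions with $j\le n$. Every dwell-time at $b$ is therefore less than $1/(2n)$.

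Take an extra excursion $X$. Let $E$ be the first later main excursion whose index $j$ is at most $n$, and let $E'$ be the $j$-excursion preceding $E$. Then $X$ is the only extra excursion between $E'$ and $E$, so $v_j$ is not visited between $E'$ and $X$. By the deadline of $v_j$, at most $2n$ main excursions lie there.

Consequently, at least $n-1$ main excursions lie between $X$ and $E$, all with index larger than $n$. Counting these, $X$ itself, and the travel from and to $b$, we find a gap of $b$ of length at least $4(n-1)+2+2=4n$.

*The bound.* A $\rho$-equalized policy with $\rho<n$ meets the deadlines. Applying Lemma 1 and (4) to the visit just before this gap gives
$$\frac1{2n}>4n\,\mu_b(11\rho)\ge4n\cdot\frac{2A_b}{11\rho}=\frac4{231\rho}.$$
Hence $\rho>8n/231>n/30$. Every equalized policy, on every visiting sequence, thus costs at least $n/30$. ∎
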